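# Sharp Spectral Conditions for Posterior Consistency in a Gaussian Process Survival Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernández and Teh proved posterior consistency for a survival model whose hazard on $\mathbb R^+$ is a scaled sigmoid of stationary Gaussian processes. They assume that the true latent functions lie in the support of the prior for a weighted uniform norm. We determine how far this can be relaxed to mere continuity. We keep their random design and metric, and we still assume a finite mean lifetime, a true scale in the prior support, and no spectral atom at the origin.

A kernel with compact spectrum gives consistency at every such truth if and only if its spectrum contains the origin or is not a Beurling–Carleson set. Sufficiency does not need compactness. Without covariates, a lifetime law with a regular tail and hazard tending to zero is learned under every kernel with atomless spectral measure if and only if it is determined by its moments. For an explicit kernel whose spectrum is a Cantor set of dimension $s$, shifted Weibull lifetimes of shape $\beta<1$ are learned if and only if $\beta\ge(1-s)/(2-s)$. Below this threshold the truth is still in the total variation support of the prior, and censoring the data at any fixed time restores consistency up to that time.

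## 1 Introduction

Let $T\ge0$ be a lifetime, observed together with a covariate $X\in[0,1]^d$. In the model of Fernández, Rivera and Teh (2016), the hazard of $T$ given $X=x$ is
$$\lambda_x(t)=\Omega\,\sigma\Big(\eta_0(t)+\sum_{j=1}^dx_j\eta_j(t)\Big),$$
where $\sigma$ is the logistic function and the $\eta_j$ are stationary Gaussian processes. Fernández and Teh (2016) showed that the posterior concentrates almost surely around the true law of $(T,X)$. Their processes are indexed by the whole half-line, and they handle this through their assumption (A4). It requires each true latent function to lie in the support of the prior for a uniform norm on $\mathbb R^+$ with a weight of order $1/t$.

The aim of this paper is to find out how far (A4) can be removed. On a bounded interval there is little to ask. Once the spectrum of the kernel has a finite accumulation point, the prior approximates every continuous function there. The metric hardly sees what happens after a large time, so one might expect this local property to suffice on $\mathbb R^+$ too. It does not, and we locate the boundary in three ways. Throughout, the true latent functions are continuous, the mean lifetime is finite, the true scale is in the prior support, and the spectral measure has no atom at $0$.

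1. Among kernels with compact spectrum $\Sigma$, consistency holds at all truths exactly when $0\in\Sigma$ or $\Sigma$ is not a Beurling–Carleson set (Corollary 4). Sufficiency holds for any spectrum. In particular, (A4) can be dropped for every non-negative kernel and every kernel with a spectral density.
2. For $d=0$, among laws with a regular tail and hazard tending to zero, consistency holds for all atomless spectral measures exactly when the law is determined by its moments (Corollary 5).
3. For $d=0$ and a family of Cantor spectra of dimension $s$, there is a phase transition at the Weibull shape $(1-s)/(2-s)$ (Corollary 6).

Consistency theory for Gaussian process priors has mostly been developed on compact index sets, as in Ghosal and Roy (2006) and Tokdar and Ghosh (2007). In survival analysis, Castillo and van der Pas (2021) obtain much finer results under a finite follow-up time. De Blasi, Peccati and Prünster (2009) and Del Sole, Lijoi and Prünster (2026) give sufficient conditions on $\mathbb R^+$ for mixture hazards. Classical examples of inconsistency, such as those of Diaconis and Freedman (1986) and Kim and Lee (2001), use Dirichlet or neutral-to-the-right priors. Micchelli, Xu and Zhang (2006) relate the spectrum of a kernel to uniform approximation on compact sets, and Sriperumbudur, Fukumizu and Lanckriet (2011) do so on the whole line. We are not aware of earlier work that characterises the stationary kernels giving a consistent posterior on a half-line.

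Our tools come from the theory of boundary zeros of analytic functions, due to Beurling (1940), Carleson (1952), Taylor and Williams (1970) and Hruščëv (1977). The exponent $(1-s)/(2-s)$ is known in that theory; see for instance Agrafeuil (2005). Lemma 11(b)–(d) and Lemma 13 below are half-line versions of those classical arguments, and we claim no novelty for them. Our contribution is their statistical meaning. The sigmoid link makes the relevant approximation problem one-sided, which is why the origin plays a special role. For the converse, failure of the Kullback–Leibler condition is not enough, and we have to show that the posterior actually leaves the truth.

Section 2 describes the model and Section 3 recalls Schwartz's theorem. Section 4 introduces the spectral quantities and the assumptions. Section 5 contains the results and the structure of their proofs, and Section 6 discusses their limits. The remaining proofs are in the Appendix.

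## 2 Model

The parameter is $\theta=(\Omega,\eta_0,\dots,\eta_d)$. The pairs $(T_i,X_i)$ are i.i.d. The covariate has a fixed law $Q$ on $[0,1]^d$, and given $X=x$ the lifetime has density
$$f_x(t,\theta)=\lambda_x(t)\exp\Big(-\int_0^t\lambda_x(v)\,dv\Big),\tag{1}$$
with $\lambda_x$ as above and $\sigma(y)=(1+e^{-y})^{-1}$. Under the prior $\Pi$ the components of $\theta$ are independent. The scale $\Omega$ has a law $\nu$ on $(0,\infty)$, and $\eta_j$ is a centred Gaussian process with kernel $\kappa_j$.

By a *kernel* we always mean a continuous stationary covariance function $\kappa\not\equiv0$ whose process has continuous paths and which satisfies the standing condition of Fernández and Teh (2016),
$$\int_0^R\kappa(t)\,dt=o(R),\qquad R\to\infty.\tag{2}$$
A series of positive stationary terms diverges almost surely. Applying this to the integrals of $\sigma(-\sum_j|\eta_j|)$ over consecutive unit intervals shows that (1) is a probability density for all $x$, for $\Pi$-almost every $\theta$.

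## 3 Posterior Consistency

Let $\mu_\theta$ be the law of one observation. We use the metric of Fernández and Teh (2016),
$$D(\theta,\theta_0)=\sup_{A\text{ a rectangle}}|\mu_\theta(A)-\mu_{\theta_0}(A)|.$$
Write $\Pi_n$ for the posterior after $n$ observations from $\mu_{\theta_0}$. It is *consistent* at $\theta_0$ if $\Pi_n(D>\epsilon)\to0$ almost surely for every $\epsilon>0$.

We say that the posterior *avoids* $\theta_0$ if for every $K$ there is an $\epsilon>0$ such that, almost surely,
$$\Pi_n(D\le\epsilon)\le e^{-Kn}\quad\text{for all large }n.$$
This is a strong form of inconsistency.

**Theorem 1** (Schwartz, 1965). *In a dominated i.i.d. model on a Euclidean space, suppose that*
$$\Pi\big(\theta:\mathrm{KL}(\mu_{\theta_0},\mu_\theta)<\epsilon\big)>0\quad\text{for every }\epsilon>0.\tag{3}$$
*Then the posterior is consistent at $\theta_0$.*

Schwartz's theorem also asks for tests of $\theta_0$ against $\{D>\epsilon\}$ with exponentially small errors. As Fernández and Teh observe, these always exist for this metric. One rejects when the empirical measure is farther than $\epsilon/2$ from $\mu_{\theta_0}$, and the Vapnik–Chervonenkis inequality bounds both errors.

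## 4 Framework

### 4.1 Notation

The true parameter is $\theta_0=(\Omega_0,\eta_{0,0},\dots,\eta_{d,0})$. Under it, $\mathbb E_0$ denotes expectation, and $f_0$, $S_0$ and $\lambda_0$ are the marginal density, survival function and hazard of $T$. When $d=0$ we write $\theta=(\Omega,\eta)$ and drop the index $x$.

We put $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. The positive constants $c$ and $C$ may change from line to line.

For a finite measure $\mu$ on $[0,\infty)$ and $\operatorname{Im}z\ge0$, let $\hat\mu(z)=\int e^{izt}\mu(dt)$. We use the same notation for functions. Since $\hat\mu$ is bounded and analytic in the upper half-plane, we have (Koosis, 1988, Chapter III)
$$\int_{\mathbb R}\frac{\log|\hat\mu(\xi)|}{1+\xi^2}\,d\xi>-\infty\qquad\text{whenever }\mu\ne0.\tag{4}$$

A *gauge* is a continuous, concave, increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, $\phi(t)\ge\log(1+t)$ and $\phi(t)=o(t)$ as $t\to\infty$. Gauges are subadditive. Examples are $\log(1+t)$ and $t^\beta/\beta$ for $0<\beta<1$.

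### 4.2 Spectrum of a Kernel

Write $\kappa(t)=\int e^{i\xi t}\rho(d\xi)$ with $\rho$ finite and symmetric. The *spectrum* $\Sigma$ is the support of $\rho$. Condition (2) says that $\rho(\{0\})=0$. For a finite signed measure $\mu$,
$$\operatorname{Var}\int\eta\,d\mu=\int|\hat\mu|^2\,d\rho.\tag{5}$$
Let $\Delta(z)=\operatorname{dist}(z,\Sigma)$ and
$$\mathcal C(\Sigma)=\int_{\mathbb R}\frac{\log^+(1/\Delta(\xi))}{1+\xi^2}\,d\xi.$$
A compact set with $\mathcal C(\Sigma)<\infty$ is called a *Beurling–Carleson set*.

For $0<s<1$, we call $\rho$ *$s$-regular* if $\Sigma$ is compact and
$$cr^s\le\rho([x-r,x+r])\le Cr^s\qquad(x\in\Sigma,\ 0<r\le1).$$
We put $\beta_s=(1-s)/(2-s)$.

Our main example is
$$\kappa_\omega(t)=\prod_{n\ge2}\cos(\omega^nt),\qquad0<\omega<\tfrac12.$$
Its spectral measure is the law of $\sum_{n\ge2}\pm\omega^n$ with independent fair signs. This is the natural measure on a self-similar Cantor set, so it is $s$-regular with $s=\log2/\log(1/\omega)$. The first term of the sum outweighs all the others, so $0\notin\Sigma$. By Salem (1943), $\kappa_\omega(t)\to0$ unless $1/\omega$ is a Pisot number. In particular, $\kappa_\omega$ tends to zero when $1/\omega$ is rational and not an integer.

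### 4.3 Assumptions

For a random design, Fernández and Teh (2016) assume the following.

- **(A1)** $\kappa_j(0)-\kappa_j(2^{-n})\le n^{-6}$ for all $j$ and $n\geq1$.
- **(A2)** $\Omega_0>0$ belongs to the support of $\nu$.
- **(A3)** $\mathbb E_0T<\infty$.
- **(A4)** For a specific weight $h_d(t)\asymp(1+t)^{-1}$, each $h_d\eta_{j,0}$ is in the support of $h_d\eta_j$ for the uniform norm on $\mathbb R^+$.

Their statement of (A4) omits $j=0$, but their proof uses that index, so we include it.

We call $\theta_0$ *admissible* if the functions $\eta_{j,0}$ are continuous on $[0,\infty)$ and (A2) and (A3) hold. We assume neither (A1) nor (A4).

Our counterexamples do not come from dropping (A1). A kernel with compact spectrum has $\kappa(0)-\kappa(t)=O(t^2)$, so a small multiple of it satisfies (A1). The kernel $\kappa_\omega$ satisfies (A1) as it stands, because $1-\kappa_\omega(t)\le t^2/24$ and $n^64^{-n}\le16$.

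## 5 Main Results

**Consistency**

**Theorem 2.** *Let $d$ and $Q$ be arbitrary and let $\theta_0$ be admissible. Suppose that each of the kernels $\kappa_0,\dots,\kappa_d$ satisfies at least one of the following conditions.*

- *(a) $0\in\Sigma$.*
- *(b) $\mathcal C(\Sigma)=\infty$.*
- *(c) $\rho$ has no atoms, $T$ has all moments, and $\sum_{m\ge1}(\mathbb E_0T^m)^{-1/(2m)}=\infty$.*
- *(d) $\rho$ is $s$-regular and $\mathbb E_0\exp(cT^{\beta_s})<\infty$ for some $c>0$.*

*Then the posterior is consistent at $\theta_0$.*

Condition (b) holds whenever $\Sigma$ has positive Lebesgue measure. Condition (a) holds whenever $\kappa\ge0$, because then
$$\pi\int(\epsilon-|\xi|)_+\,\rho(d\xi)=\int_{\mathbb R}\kappa(t)\frac{1-\cos\epsilon t}{t^2}\,dt>0\quad\text{for all }\epsilon>0.$$

**Inconsistency**

**Theorem 3.** *Let $d=0$, let $\theta_0$ be admissible, and suppose that $\lambda_0(t)\to0$ as $t\to\infty$.*

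- *(a) If $\Sigma$ is compact, $0\notin\Sigma$, $\mathcal C(\Sigma)<\infty$, and $f_0(t)\ge c(1+t)^{-p}$ for some $p$, then the posterior avoids $\theta_0$.*
- *(b) If $\rho$ is $s$-regular, $0\notin\Sigma$, and $f_0(t)\ge c\exp(-t^\beta)$ for some $\beta\in(0,\beta_s)$, then the posterior avoids $\theta_0$.*
- *(c) If $f_0\ge ce^{-\phi}$ for a gauge with $\int_1^\infty\phi(t)t^{-3/2}dt<\infty$, then the posterior avoids $\theta_0$ for some kernel with compact spectrum and atomless spectral measure. This kernel depends only on $\phi$.*

**Necessary and sufficient conditions**

The two theorems meet in three places.

**Corollary 4.** *Fix $\nu$, and let all the processes have the same kernel, with compact spectrum $\Sigma$. The following are equivalent.*

- *(i) For $d=0$, the posterior is consistent at every admissible $\theta_0$.*
- *(ii) The same holds for every $d$ and $Q$.*
- *(iii) $0\in\Sigma$ or $\mathcal C(\Sigma)=\infty$.*

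**Corollary 5.** *Let $d=0$ and let $\theta_0$ be admissible with $\lambda_0(t)\to0$. Suppose that on some half-line $\psi=-\log f_0$ is differentiable and concave, and that $t\psi'(t)$ increases to infinity there. Then the posterior is consistent at $\theta_0$ for every kernel with atomless spectral measure if and only if*
$$\int_1^\infty\psi(t)\,t^{-3/2}\,dt=\infty.$$
*This holds if and only if the law of $T$ is determined by its moments among laws on $\mathbb R^+$.*

**Corollary 6.** *Let $d=0$, let $\nu([1,\infty))>0$, and let $S_0(t)=\exp\{1-(1+t)^\beta\}$ with $0<\beta<1$.*

- *(i) Under $\kappa_\omega$, with $s=\log2/\log(1/\omega)$, the posterior is consistent if $\beta\ge\beta_s$ and avoids the truth if $\beta<\beta_s$.*
- *(ii) The posterior is consistent for every kernel tending to zero at infinity if and only if $\beta\ge1/2$.*

The next result shows that the failure is caused entirely by the long lifetimes. Let $S(\cdot,\theta)$ be the survival function, and put $D_\tau=\sup_{t\le\tau}|S(t,\theta)-S_0(t)|$.

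**Proposition 7.** *In any case of Theorem 3, suppose that $\Sigma$ is infinite, which is automatic in (b) and (c).*

- *(i) Every total variation neighbourhood of $f_0$ has positive prior probability.*
- *(ii) For every $\tau>0$, the posterior given the censored times $\min(T_i,\tau)$ is consistent for $D_\tau$.*
- *(iii) For all large $\tau$, the posterior given the uncensored times is not consistent for $D_\tau$.*

Finally, compactness cannot be dropped from Theorem 3(a) or from Corollary 4.

**Proposition 8.** *There is a kernel with unbounded discrete spectrum, $0\notin\Sigma$ and $\mathcal C(\Sigma)<\infty$, with the following property. If $d=0$ and $\nu$ has unbounded support, then the posterior is consistent at every admissible $\theta_0$.*

### Overview of proofs

#### Prior positivity of neighbourhoods

Beyond a large time, positive values of $\eta_j$ cost little in Kullback–Leibler divergence, because the hazard is bounded. Only the negative part has to be controlled. Duality turns this one-sided problem into a question about measures that are eventually non-negative.

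**Definition 9.** An *obstruction* for a kernel is a non-zero finite signed measure $\mu$ on $[0,\infty)$ such that $\hat\mu=0$ on $\Sigma$ and, for some $\tau,C>0$,
$$0\le\mu(dt)\le Cf_0(t)\,dt\quad\text{on }(\tau,\infty).$$

**Lemma 10.** *If $\theta_0$ is admissible and none of $\kappa_0,\dots,\kappa_d$ has an obstruction, then (3) holds.*

**Lemma 11.** *If $\theta_0$ is admissible, a kernel satisfying one of the conditions (a)–(d) of Theorem 2 has no obstruction.*

Theorem 2 follows from these lemmas and Theorem 1.

#### Rigidity of the sample paths

When the spectrum is thin, the present value of a path is an exact linear function of its future.

**Definition 12.** Let $\phi$ be a gauge. A *$\phi$-predictor* is a real function $k$ on $(0,\infty)$ such that

- $\int|k|e^{p\phi}<\infty$ for every $p$;
- $F=1-\hat k$ vanishes on $\Sigma$;
- $F(iy)>0$ for all $y\ge0$.

**Lemma 13.**

- *(a) If $\Sigma$ is compact, $0\notin\Sigma$ and $\mathcal C(\Sigma)<\infty$, there is a $\phi$-predictor for $\phi(t)=\log(1+t)$.*
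- *(b) If $\rho$ is $s$-regular, $0\notin\Sigma$ and $0<\beta<\beta_s$, there is a $\phi$-predictor for $\phi(t)=t^\beta/\beta$.*
- *(c) If a gauge satisfies $\int_1^\infty\phi(t)t^{-3/2}dt<\infty$, some kernel with compact spectrum and atomless spectral measure has a $\phi$-predictor.*

For the rest of this section, fix a kernel with compact spectrum and a $\phi$-predictor $k$. Put
$$\|\eta\|_*=\sup_{t\ge0}\frac{|\eta(t)|+|\eta'(t)|}{1+t}.$$
Let $\mathcal N$ be the linear space of $C^1$ functions with $\|\eta\|_*<\infty$ and
$$\eta(t)=\int_0^\infty k(v)\,\eta(t+v)\,dv\qquad\text{for all }t\ge0.\tag{6}$$

**Lemma 14.**

- *(i) $\Pi(\eta\in\mathcal N)=1$, and $\Pi(\|\eta\|_*>x)\le Ce^{-cx^2}$ for $x>0$.*
- *(ii) There is an integer $m\ge1$ with the following property. For each $q\ge m+3$, put $w_q(t)=t^me^{-q\phi(t)}$. Then there is a function $u_q$ with $cw_q\le u_q\le Cw_q$ and*
$$\int_0^\infty u_q(t)\,\eta(t_0+t)\,dt=0\qquad(\eta\in\mathcal N,\ t_0\ge0).\tag{7}$$

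Feldheim et al. (2020) use positive weights that nearly annihilate a process with a spectral gap. Here the thinness of the spectrum makes the annihilation exact.

#### Likelihood near the true parameter

By (7), a path cannot stay negative. If it imitates a hazard tending to zero over a long window, it must therefore oscillate with large amplitude afterwards. The next lemma makes this precise, uniformly in the scale $\Omega$.

**Lemma 15.** *Suppose that $\lambda_0(t)\to0$. For every $q\ge m+3$ and $K>0$ there is an $\epsilon>0$ such that every $\theta=(\Omega,\eta)$ with $\eta\in\mathcal N$ and $D(\theta,\theta_0)\le\epsilon$ satisfies*
$$\int_0^\infty\eta_-\,w_q\,dt>K(1+\log^+\Omega).$$

If the tail is heavy enough, many lifetimes fall in the negative excursions.

**Lemma 16.** *Suppose that $f_0\ge ce^{-p\phi}$ with $p\ge1$, and let $q=m+3+6p$. There is a constant $C_1$ such that, almost surely for all large $n$, every $C^1$ function with $\|\eta\|_*\le n^{0.6}$ satisfies*
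$$\int_0^\infty\eta_-\,w_q\,dt\le C_1\Big(1+\frac1n\sum_{i=1}^n\eta_-(T_i)\Big).$$

*Proof of Theorem 3.* In each case Lemma 13 gives a $\phi$-predictor for a gauge such that $f_0\ge ce^{-p\phi}$ for some $p\ge1$. Let $L_n(\theta)=\prod_{i\le n}f(T_i,\theta)$.

We first bound the denominator of the posterior. Choose $0<a<b$ with $\nu([a,b])>0$. By Jensen's inequality and stationarity,
$$\int L_n\,d\Pi\ge\nu([a,b])\,a^n\exp\Big(n\int\log\sigma(\eta(0))\,d\Pi-b\sum_{i\le n}T_i\Big).$$
By (A3) and the strong law, there is a constant $K_0$ such that this is at least $e^{-K_0n}$ for all large $n$, almost surely.

Now fix $K>0$. Take $\epsilon$ from Lemma 15, applied with the $q$ of Lemma 16 and the constant $C_1(K+1)$. For large $n$, if $\eta\in\mathcal N$, $\|\eta\|_*\le n^{0.6}$ and $D(\theta,\theta_0)\le\epsilon$, the two lemmas give
$$\frac1n\sum_{i\le n}\eta_-(T_i)\ge K+\log^+\Omega.$$
Since $f(t,\theta)\le\Omega e^{-\eta_-(t)}$, we get $L_n(\theta)\le e^{-Kn}$ for all such $\theta$.

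For the remaining paths, Fubini's theorem and Lemma 14(i) give
$$\mathbb E_0\int_{\|\eta\|_*>n^{0.6}}\frac{L_n(\theta)}{L_n(\theta_0)}\,d\Pi\le Ce^{-cn^{1.2}}.$$
By Markov's inequality and the Borel–Cantelli lemma, the integral is almost surely at most $e^{-n^{1.1}}$ for large $n$. As $L_n(\theta_0)\le\Omega_0^n$, these paths eventually contribute at most $e^{-Kn}$ to the numerator.

Hence $\Pi_n(D\le\epsilon)\le2e^{-(K-K_0)n}$ for all large $n$, almost surely. Since $K$ was arbitrary, the posterior avoids $\theta_0$. ∎

## 6 Discussion

For the squared exponential, Matérn and rational quadratic kernels, Theorem 2 shows that continuity of the true latent functions can replace (A4). This replacement is not valid over the whole class of kernels allowed by Fernández and Teh.

For example, $\kappa_{2/7}$ satisfies (A1), tends to zero, and gives full support on every bounded interval. Its critical shape in Corollary 6 is about $0.309$. Below that value the lifetime has all moments and the true latent function is smooth with logarithmic growth, yet the posterior avoids the truth. Squaring the kernel makes it non-negative and restores consistency at every admissible truth.

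The kernels in our counterexamples change sign and have singular spectral measures. Theorem 2 shows that both features are unavoidable.

The negative results are proved for $d=0$. This is the case $Q=\delta_0$ of the model in any dimension, and we have not treated other designs there. We have not considered fixed designs at all. We also have no classification of unbounded spectra. Proposition 8 shows that it must take a different form, because high frequencies can produce narrow positive spikes that a bounded hazard does not register.

## 7 Appendix

### Proof of Lemma 10

Fix $\tau>0$, $\delta\in(0,1)$ and an index $j$. The restrictions of $\eta_j$ to $[0,\tau]$ and $(\tau,\infty)$ form a centred Gaussian element of the separable Banach space
$$\mathbb B=C[0,\tau]\times L^1\big((\tau,\infty),f_0\,dt\big).$$
Its support $\mathbb S$ is a closed linear subspace (van der Vaart and van Zanten, 2008, Lemma 5.1). The set
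$$G_j=\Big\{(g_1,g_2)\in\mathbb B:\ \sup_{[0,\tau]}|g_1-\eta_{j,0}|<\delta,\ \int_\tau^\infty(g_2)_-f_0\,dt<\delta\Big\}$$
is open, convex and non-empty.

Suppose that $\Pi(\eta_j\in G_j)=0$. Then $G_j$ is disjoint from $\mathbb S$. By the Hahn–Banach theorem, some continuous linear functional vanishes on $\mathbb S$ and is positive on $G_j$. This functional is integration against a non-zero finite signed measure $\mu$, which has density $bf_0$ on $(\tau,\infty)$ for a bounded function $b$.

Adding any non-negative element of $L^1(f_0\,dt)$ to $g_2$ keeps a point in $G_j$, so $b\ge0$ almost everywhere. By (5) and continuity, $\hat\mu=0$ on the spectrum of $\kappa_j$. Thus $\mu$ is an obstruction, contrary to the hypothesis.

By independence and (A2), the event
$$|\log(\Omega/\Omega_0)|<\delta,\qquad\eta_j\in G_j\ \text{ for all }j$$
therefore has positive prior probability. We bound the divergence on this event.

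Since $\log\sigma$ is 1-Lipschitz, the two log-hazards differ by at most $(d+2)\delta$ on $[0,\tau]$. For $t\le\tau$ this gives
$$\Big|\log\frac{f_x(t,\theta_0)}{f_x(t,\theta)}\Big|\le\delta':=(d+2)\delta+\Omega_0\tau\big(e^{(d+2)\delta}-1\big).\tag{8}$$
For $t>\tau$ we use $f_x(t,\theta_0)\le\Omega_0$, $-\log\sigma(y)\le\log2+y_-$ and $0\le x_j\le1$. These give
$$\log\frac{f_x(t,\theta_0)}{f_x(t,\theta)}\le2+3\Omega_0t+\sum_{j=0}^d\eta_j(t)_-.$$
Hence
$$\mathrm{KL}(\mu_{\theta_0},\mu_\theta)\le\delta'+(d+1)\delta+\mathbb E_0\big[(2+3\Omega_0T)\mathbf 1\{T>\tau\}\big].$$
By (A3), the right side is arbitrarily small if we choose first $\tau$ large and then $\delta$ small. ∎

### Proof of Lemma 11

Let $\mu$ be an obstruction. We derive a contradiction in each case.

**(a)** Since $\rho(\{0\})=0$, the origin is not isolated in $\Sigma$. We show by induction that $t^{2m}$ is $|\mu|$-integrable and $\int t^{2m}d\mu=0$. For $m=0$ this says that $\hat\mu(0)=0$.

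For $m\ge1$, put
$$R_m(y)=(-1)^m\Big(\cos y-\sum_{l<m}\frac{(-1)^ly^{2l}}{(2l)!}\Big).$$
Then $0\le R_m(y)\le y^{2m}/(2m)!$, and $R_m(y)/y^{2m}\to1/(2m)!$ as $y\to0$. The induction hypothesis and $\operatorname{Re}\hat\mu=0$ on $\Sigma$ give
$$\int\xi^{-2m}R_m(\xi t)\,\mu(dt)=0\qquad(\xi\in\Sigma\setminus\{0\}).$$
Let $\xi\to0$ within $\Sigma$. As $\mu\ge0$ on $(\tau,\infty)$, Fatou's lemma yields
$$\int_{(\tau,\infty)}t^{2m}\,d\mu\le\tau^{2m}|\mu|([0,\tau]).$$
Dominated convergence then gives $\int t^{2m}d\mu=0$, which completes the induction.

Dividing the last display by $\tau^{2m}$ and letting $m\to\infty$ shows that $\mu$ vanishes on $(\tau,\infty)$. Polynomials in $t^2$ are dense in $C[0,\tau]$, so $\mu=0$.

**(b)** By (A3), $\int t\,d|\mu|<\infty$, so $\hat\mu$ is bounded and Lipschitz on $\mathbb R$. Hence $|\hat\mu|\le C\min(1,\Delta)$, and (4) forces $\mathcal C(\Sigma)<\infty$.

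**(c)** Here $\hat\mu$ is smooth on $\mathbb R$ and $\Sigma$ has no isolated points. So every derivative of $\hat\mu$ vanishes on $\Sigma$. Fix $\xi\in\Sigma$ and put
$$V(y)=\int\cos(y\sqrt t)\,e^{i\xi t}\,\mu(dt).$$
All derivatives of $V$ vanish at $0$. By Jensen's inequality,
$$|V^{(m)}|\le\int t^{m/2}\,d|\mu|\le C^{m+1}M_m,\qquad M_m=(\mathbb E_0T^m)^{1/2}.$$
The sequence $M_m$ is log-convex and $\sum M_m^{-1/m}=\infty$. The Denjoy–Carleman theorem (Koosis, 1988, Chapter IV) says that a function with such derivative bounds and a zero of infinite order vanishes identically. By uniqueness of the cosine transform, $\mu=0$.

**(d)** As in (c), all derivatives of $\hat\mu$ vanish on $\Sigma$. The moment condition gives $\int t^md|\mu|\le C^mm^{m/\beta_s}$ for $m\ge1$. Since $1/\beta_s-1=1/(1-s)$, Taylor's formula at the nearest point of $\Sigma$ gives
$$|\hat\mu(\xi)|\le\big(Cm^{1/(1-s)}\Delta(\xi)\big)^m.$$
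Take $m=\lfloor(eC\Delta(\xi))^{-(1-s)}\rfloor$ when this is at least 1, and use the boundedness of $\hat\mu$ otherwise. This gives
$$\log|\hat\mu|\le C-c\,\Delta^{-(1-s)}.$$

For $r\le1/2$, the function $\xi\mapsto\rho([\xi-r,\xi+r])$ has integral $2r\rho(\mathbb R)$. It is at most $Cr^s$ and vanishes outside $\{\Delta\le r\}$. So that set has Lebesgue measure at least $cr^{1-s}$. By the layer-cake formula, the integral of $\Delta^{-(1-s)}$ over the bounded set $\{\Delta\le1\}$ is at least $c\int_0^{1/2}dr/r=\infty$. This contradicts (4). ∎

### Proof of Lemma 13

**(a)** We use the following theorem of Taylor and Williams (1970). If $E$ is a closed subset of the unit circle and $\log\operatorname{dist}(\cdot,E)$ is integrable on the circle, then some analytic function $h$ is $C^\infty$ on the closed disc and has zero set exactly $E$ there.

Apply this to the image $E$ of $\Sigma$ under $z\mapsto(z-i)/(z+i)$. This map is bi-Lipschitz on bounded real intervals and $1\notin E$, so the hypothesis holds. Put
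$$G(z)=\frac{1}{h(1)}\,h\Big(\frac{z-i}{z+i}\Big),\qquad F(z)=G(z)\,\overline{G(-\bar z)}.$$
Then $F=0$ on $\Sigma$, and $F(iy)=|G(iy)|^2>0$ for $y\ge0$.

In the upper half-plane, $|1-F(z)|\le C/|z+i|$. By the Paley–Wiener theorem, $1-F=\hat k$ for some $k\in L^2(0,\infty)$. The function $k$ is real because $F(-\xi)=\overline{F(\xi)}$.

On the real line, each derivative of $F$ of order at least one is bounded and $O(\xi^{-2})$. Hence $t^lk(t)\in L^2$ for every $l$. The Cauchy–Schwarz inequality gives $\int|k|(1+t)^p\,dt<\infty$ for every $p$.

**An inversion formula for (b) and (c).** Fix $b\in(0,1/2]$. For $a\ge0$, let $\Gamma_a$ be the Lipschitz curve
$$z=\xi-ib\,(\Delta(\xi)-a)_+,\qquad\xi\in\mathbb R,$$
and let $U_a$ be the closed region above it. Suppose that $F$ is continuous on $U_a$, analytic in its interior, and satisfies $|1-F(z)|\le C(1+|z|)^{-\gamma}$ for some $\gamma\in(0,1)$. For $t>0$, define
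$$k(t)=\frac1{2\pi}\int_{\Gamma_a}(1-F(z))e^{-izt}\,dz=-\frac1{2\pi}\int_{\Gamma_a}F(z)e^{-izt}\,dz.\tag{9}$$
The two integrals agree because $e^{-izt}$ has a primitive that tends to zero at both ends of $\Gamma_a$.

The first integral shows that $k$ is continuous and $|k(t)|\le C(1+t^{\gamma-1})$. For $\operatorname{Im}z_0>0$, Fubini's theorem and Cauchy's formula give
$$\hat k(z_0)=\frac1{2\pi i}\int_{\Gamma_a}\frac{1-F(z)}{z-z_0}\,dz=1-F(z_0).$$
If $k$ is integrable, this extends to real $z_0$ by continuity. By uniqueness of the Laplace transform, $k$ is the same for all $a$ for which the hypotheses hold, and $k$ is real if $F(iy)$ is real for $y>0$.

In both constructions below, $F=e^{-\Phi}$ off $\Sigma$ and $F=0$ on $\Sigma$. The function $\Phi$ is a $\rho(dx)$-integral of a function of $\zeta=i/(z-x)$, with principal branches. For $z\in U_0\setminus\Sigma$ and $x\in\Sigma$,
$$\operatorname{Re}\zeta=\frac{\operatorname{Im}z}{|z-x|^2}\ge-b\,|\operatorname{Im}\zeta|.\tag{10}$$
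As $\rho$ is symmetric and $0\notin\Sigma$, the value $\Phi(iy)$ is real and finite for $y\ge0$. So $F(iy)>0$. It remains to check the hypotheses of (9) and the decay of $k$.

**(b)** Choose $\gamma\in(s,1)$ so that $\alpha=\gamma-s$ satisfies $\alpha/(1+\alpha)>\beta$. This is possible because $\alpha/(1+\alpha)\to\beta_s$ as $\gamma\to1$. Choose $b$ so that $\gamma(\pi/2+\arctan b)<\pi/2$, and put
$$\Phi(z)=\int\zeta^\gamma\,\rho(dx).$$
By (10), $\operatorname{Re}\Phi(z)\ge c\int|z-x|^{-\gamma}\rho(dx)\ge0$ on $U_0\setminus\Sigma$. If $\Delta(z)\le1$, restrict this integral to the interval of radius $\Delta(z)$ around the nearest point of $\Sigma$. Regularity then gives
$$\operatorname{Re}\Phi(z)\ge c\,\Delta(z)^{-\alpha}.$$
Thus $F$ is continuous on $U_0$ and $|F|\le1$. Also $\Phi(z)=O(|z|^{-\gamma})$ at infinity, so (9) applies with $a=0$.

For large $t$, put $r=t^{-1/(1+\alpha)}$. On the part of $\Gamma_0$ where $\Delta(\xi)\le r$, we have $\Delta(z)\le2r$, so $|F|\le\exp(-cr^{-\alpha})$. On the rest,
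$$|e^{-izt}|=e^{-bt\Delta(\xi)}\le e^{-btr/2}e^{-b\Delta(\xi)/2}.$$
Since $r^{-\alpha}=tr=t^{\alpha/(1+\alpha)}$, the second integral in (9) gives $|k(t)|\le C\exp(-ct^{\alpha/(1+\alpha)})$. This is the required decay.

**(c)** The hypothesis is equivalent to $\sum_{j\ge1}2^{-j}\phi(4^j)<\infty$. In particular, $\phi(t)=o(\sqrt t)$. Choose positive numbers $A_j\to\infty$ such that $n_j=A_j\phi(4^j)$ still satisfies
$$Y:=\sum_{j\ge1}2^{-j}n_j<\infty.$$
Choose positive integers $a_l$ with $a_{l+1}\ge a_l+2$, growing so fast that $A_j\ge4^l$ whenever $j\ge a_l-2$. Let $\rho$ be the law of $\sum_{l\ge1}\pm2^{-a_l}$. It is symmetric and atomless, and its support $\Sigma$ is compact and avoids $0$.

For large $j$, let $l$ be the largest index with $a_l\le j+2$. Two points of $\Sigma$ that share their first $l$ signs are within $2^{-j}$ of each other. Hence
$$\rho([x-2^{-j},x+2^{-j}])\ge2^{-l}\ge A_j^{-1/2}\qquad(x\in\Sigma).\tag{11}$$

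Take $b=1/2$ and
$$\Phi(z)=\int\sum_{j\ge1}n_j\log(1+2^{-j}\zeta)\,\rho(dx).$$
In the sector (10), $|\log(1+y\zeta)|\le Cy|\zeta|$ for $y>0$. So the series converges locally uniformly on $U_0\setminus\Sigma$, and $\Phi(z)=O(1/|z|)$ at infinity.

In the same sector, $v=2y(\operatorname{Re}\zeta)_-/(1+y^2|\zeta|^2)$ is at most $1/2$, and $|1+y\zeta|^2\ge(1+y^2|\zeta|^2)(1-v)$. Using $\log(1-v)\ge-2v$, we get
$$\log|1+y\zeta|\ge\tfrac12\log(1+y^2|\zeta|^2)-2y(\operatorname{Re}\zeta)_-.$$
Let $a>0$. A point of $U_a$ below the real axis is at distance more than $a$ from $\Sigma$. Therefore, on $U_a\setminus\Sigma$,
$$\operatorname{Re}\Phi(z)\ge H(z)-2Ya^{-2}(\operatorname{Im}z)_-,\qquad H(z)=\frac12\int\sum_jn_j\log(1+4^{-j}|\zeta|^2)\,\rho(dx)\ge0.$$
If $j$ is large and $\Delta(z)\le2^{-j}$, keep only the $j$th term and apply (11) at the nearest point of $\Sigma$. This gives
$$H(z)\ge cA_j^{1/2}\phi(4^j).$$
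So $F$ is continuous on $U_a$, and (9) applies for every $a>0$.

For large $t$, take $a=2\sqrt{Y/t}$. On $\Gamma_a$ we then have
$$|F(z)e^{-izt}|\le\exp\big(-H(z)-t(\operatorname{Im}z)_-/2\big).$$
Let $j$ be the largest integer with $2^{-j}\ge3a$. Then $4^j\ge ct$, so $\phi(4^j)\ge c\phi(t)$ by concavity. We split the curve into two parts.

- Where $\Delta(\xi)\le2a$, we have $\Delta(z)\le3a$. The integrand is at most $\exp(-cA_j^{1/2}\phi(t))$.
- Elsewhere, $(\operatorname{Im}z)_-\ge\Delta(\xi)/4$. The integrand is at most $e^{-ta/8}e^{-\Delta(\xi)/16}$.

Hence
$$|k(t)|\le C\exp\big(-cA_j^{1/2}\phi(t)\big)+C\exp(-c\sqrt t).$$
As $t\to\infty$, $A_j\to\infty$ and $\phi(t)=o(\sqrt t)$. So $k=O(e^{-p\phi})$ at infinity for every $p$. Since $\phi(t)\ge\log(1+t)$, this gives the required integrability. ∎

### Proof of Lemma 14

**(i)** A process with compact spectrum has smooth paths. The suprema of $|\eta|+|\eta'|$ over the intervals $[n,n+1]$ are identically distributed with finite mean. So $\|\eta\|_*<\infty$ almost surely, by the Borel–Cantelli lemma. The Borell–TIS inequality, applied to $\eta(t)/(1+t)$ and $\eta'(t)/(1+t)$, gives the tail bound.

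By (5), the difference of the two sides of (6) is centred with variance $\int|F|^2d\rho=0$. Thus (6) holds almost surely at all rational $t$, and then everywhere by continuity.

**(ii)** The function $F(iy)$ is continuous and positive on $[0,\infty)$ and tends to 1. So $F(iy)\ge3c_0$ for some $c_0>0$. Choose $m$ such that
$$\|k\|_1\sup_{x\ge0}\big|(1-x/m)_+^m-e^{-x}\big|\le c_0.$$
Let $q\ge m+3$. By concavity,
$$0\le\phi(L+v)-\phi(L)\le\min\{\phi(v),\,v\phi(L)/L\}.$$
So dominated convergence gives an $L>0$ with
$$\int_0^\infty|k(v)|\big(e^{q(\phi(L+v)-\phi(L))}-1\big)\,dv\le c_0.$$

Put $w(t)=t^me^{-q\phi(L+t)}$, so that $e^{-q\phi(L)}w_q\le w\le w_q$. Define
$$u_q(t)=w(t)-\int_0^tk(v)\,w(t-v)\,dv.$$
For $0\le v\le t$, the ratio $w(t-v)/w(t)$ equals $(1-v/t)^m$ times a factor between $1$ and $e^{q(\phi(L+v)-\phi(L))}$, again by concavity. The choices of $m$ and $L$ now give
$$\Big|\frac{u_q(t)}{w(t)}-F(im/t)\Big|\le2c_0\qquad(t>0).$$
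Hence $c_0w\le u_q\le Cw$.

Finally, $w(t)\le(1+t)^{-3}$. For $\eta\in\mathcal N$, Fubini's theorem and (6) therefore give
$$\int_0^\infty u_q(t)\eta(t_0+t)\,dt=\int_0^\infty w(t)\Big[\eta(t_0+t)-\int_0^\infty k(v)\eta(t_0+t+v)\,dv\Big]dt=0.\qquad∎$$

### Proof of Lemma 15

Suppose the claim fails. Then there are $\theta_n=(\Omega_n,\eta^{(n)})$, $n\ge1$, with $\eta^{(n)}\in\mathcal N$ and $D(\theta_n,\theta_0)\to0$, such that
$$\int(g_n)_-w_q\,dt\le K,\qquad g_n=\eta^{(n)}/M_n,\quad M_n=1+\log^+\Omega_n.$$
By (7), $\int|g_n|u_q=2\int(g_n)_-u_q$. Therefore
$$\sup_n\int|g_n|w_q\,dt<\infty.\tag{12}$$

*Step 1: a convergent subsequence.* Let $I$ be a compact interval in $(0,\infty)$. By subadditivity, $w_q(t+v)\ge c_Ie^{-q\phi(v)}$ for $t\in I$ and $v\ge0$. With (12), this gives, for any function $h$,
$$\int_I\Big|\int_0^\infty h(v)g_n(t+v)\,dv\Big|\,dt\le C_I\int|h|e^{q\phi}.$$
In (6), write $k=k_1+h$, where $k_1$ is $C^1$ with compact support in $(0,\infty)$ and $\int|h|e^{q\phi}$ is as small as we wish. By (12), the functions $t\mapsto\int k_1(v)g_n(t+v)\,dv$ are bounded in $C^1(I)$. Hence $(g_n)$ is totally bounded in $L^1(I)$.

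Passing to a subsequence, $g_n\to g$ in $L^1_{\rm loc}(0,\infty)$ and almost everywhere. We may also assume that $\Omega_n\to\Omega_\infty\in[0,\infty]$.

*Step 2: the limit is not negative on a half-line.* For fixed $t_0>0$,
$$u_{q+1}(t)\le Ce^{-\phi(t)}w_q(t_0+t).$$
By (12), the tails of the integrals $\int u_{q+1}(t)g_n(t_0+t)\,dt$ are uniformly small. So (7) passes to the limit:
$$\int_0^\infty u_{q+1}(t)\,g(t_0+t)\,dt=0.$$
As $u_{q+1}>0$ on $(0,\infty)$, the function $g$ cannot be negative almost everywhere on $(t_0,\infty)$.

*Step 3: the limit is negative on a half-line.* Since $D(\theta_n,\theta_0)\to0$ and $S_0>0$, the cumulative hazards converge:
$$\int_0^t\Omega_n\sigma(M_ng_n)\,dv\to\int_0^t\lambda_0\,dv\qquad\text{for every }t.\tag{13}$$

Suppose first that $\Omega_\infty<\infty$. Then $M_n$ tends to some $M\ge1$, and bounded convergence gives $\lambda_0=\Omega_\infty\sigma(Mg)$ almost everywhere. So $\Omega_\infty>0$, and $g<0$ almost everywhere on $\{\lambda_0<\Omega_\infty/2\}$. This set contains a half-line.

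Suppose next that $\Omega_\infty=\infty$. Then $\Omega_n=e^{M_n-1}$ for large $n$, and
$$\Omega_n\sigma(M_ng_n)\ge\tfrac12\min\big\{\Omega_n,\ e^{M_n(1+g_n)-1}\big\}.$$
The right side tends to infinity almost everywhere on $\{g>-1\}$. By Fatou's lemma and (13), $g\le-1$ almost everywhere.

Both cases contradict Step 2. ∎

### Proof of Lemma 16

Define $R_n$ by $p\phi(R_n)=0.1\log n$. Then $R_n\to\infty$, $1+R_n\le n^{0.1}$, and $f_0\ge cn^{-0.1}$ on $[0,R_n]$.

For large $n$, split $[0,R_n]$ into at most $2n^{0.8}$ intervals with lengths between $n^{-0.7}/2$ and $n^{-0.7}$. Each interval $I$ has probability $P_I\ge cn^{-0.8}$. By Chernoff's bound, the probability that $I$ contains fewer than $nP_I/2$ observations is at most $\exp(-cn^{0.2})$. By the Borel–Cantelli lemma, almost surely no interval does so once $n$ is large.

If $\|\eta\|_*\le n^{0.6}$, the oscillation of $\eta$ on each $I$ is at most $n^{0.6}n^{0.1}n^{-0.7}=1$. Hence
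$$\int_0^{R_n}\eta_-f_0\,dt\le\sum_IP_I\big(1+\inf_I\eta_-\big)\le1+\frac2n\sum_{i\le n}\eta_-(T_i).$$
Since $w_q\le e^{-(q-m)\phi}\le Cf_0$, this controls the integral over $[0,R_n]$. For $t\ge R_n$,
$$|\eta(t)|w_q(t)\le n^{0.6}(1+t)^{-2}e^{-6p\phi(t)}\le(1+t)^{-2},$$
so the rest of the integral is at most 1. ∎

### Proofs of Corollaries 4, 5 and 6

*Corollary 4.* Theorem 2 shows that (iii) implies (ii), and (ii) clearly implies (i). If (iii) fails, choose $\Omega_0>0$ in the support of $\nu$ and take $S_0(t)=(1+bt)^{-2}$ with $0<2b<\Omega_0$. The hazard $2b/(1+bt)$ lies in $(0,\Omega_0)$ and tends to zero. So this truth is admissible, and Theorem 3(a) shows that (i) fails.

*Corollary 5.* Since $t\psi'(t)\to\infty$, all moments of $T$ are finite. We use two facts from Lin (2017, Theorems 2, 4 and 10), which hold for densities with $t\psi'(t)$ increasing to infinity.

- If $\int_1^\infty\psi(t)t^{-3/2}dt=\infty$, then $\sum_m(\mathbb E_0T^m)^{-1/(2m)}=\infty$, and the law is determined by its moments.
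- If this integral is finite, the law is not determined by its moments.

In the first case, Theorem 2(c) applies. In the second, choose $t_1$ so that $\psi$ is concave and increasing on $[t_1,\infty)$, and put
$$\phi(t)=\log(1+t)+\psi(t_1+t)-\psi(t_1).$$
Then $\int_1^\infty\phi(t)t^{-3/2}dt<\infty$, so $\phi(t)=o(\sqrt t)$ and $\phi$ is a gauge. Also $\psi\le\phi+C$. Theorem 3(c) applies.

*Corollary 6.* The hazard $\beta(1+t)^{\beta-1}$ lies in $(0,1)$ and tends to zero. So the truth is admissible for any $\Omega_0\ge1$ in the support of $\nu$. Moreover $\mathbb E_0\exp(T^\beta/2)<\infty$, and $f_0(t)\ge c\exp(-t^{\beta'})$ for every $\beta'>\beta$. Part (i) follows from Theorems 2(d) and 3(b).

For (ii), a kernel tending to zero has an atomless spectral measure, by Wiener's lemma. If $\beta\ge1/2$, then $\mathbb E_0T^m\le C^m(2m)!$, so Theorem 2(c) applies. If $\beta<1/2$, take $\omega=2/(2N+1)$ with the integer $N$ so large that $\beta_s>\beta$. Then $\kappa_\omega$ tends to zero, and (i) gives inconsistency. ∎

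### Proof of Proposition 7

The transform of a measure on $[0,\tau]$ is entire. If it vanishes on the infinite compact set $\Sigma$, the measure is zero. By (5) and the Hahn–Banach theorem, $\eta$ therefore has full support in $C[0,\tau]$.

So for every $\delta>0$, the log-hazard is within $2\delta$ of $\log\lambda_0$ on $[0,\tau]$ with positive prior probability. On this event (8) holds with $d=0$, and $|\log(S(\tau,\theta)/S_0(\tau))|\le\delta'$. This is condition (3) for the censored model, so Theorem 1 gives (ii). On the same event,
$$\|f(\cdot,\theta)-f_0\|_1\le e^{\delta'}-1+(1+e^{\delta'})S_0(\tau).$$
Taking $\tau$ large and then $\delta$ small gives (i).

Finally, $D\le2D_\tau+2S_0(\tau)$, so (iii) follows from Theorem 3. ∎

### Proof of Proposition 8

The construction multiplies a trigonometric polynomial by a strongly compressed one. This device is familiar from work on Menshov spectra (Kozma and Olevskii, 2001).

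Let
$$\Sigma_m=\{jN_m+l/m!:\ j,l\in\mathbb Z,\ 1\le|j|\le m,\ |l|\le m\cdot m!\}.$$
Choose integers $N_m\ge m+2$ so large that $\sum_m\#\Sigma_m/(N_m-m-1)^2<\infty$. Then $\Sigma=\bigcup_m\Sigma_m$ is closed, discrete and symmetric, and it avoids $0$. Each $x\in\Sigma$ contributes at most $2/(|x|-1)^2$ to $\mathcal C(\Sigma)$, so $\mathcal C(\Sigma)<\infty$.

List the positive points of $\Sigma$ as $x_1,x_2,\dots$, and put
$$\eta(t)=\sum_{n\geq1}\frac{2^{-n}}{x_n}\big(Z_n\cos x_nt+Z_n'\sin x_nt\big),$$
with independent standard normal coefficients. The series converges uniformly, almost surely. The process is stationary with spectrum $\Sigma$, and its support for the uniform norm on $\mathbb R^+$ contains every real trigonometric polynomial with frequencies in $\Sigma$.

For a hazard $\lambda$ bounded between two positive constants, the Kullback–Leibler divergence from the truth is $J(\lambda)-J(\lambda_0)$, where
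$$J(\lambda)=\int_0^\infty(\lambda S_0-f_0\log\lambda)\,dt.$$
The value $J(\lambda_0)$ is finite, because $|f_0\log\lambda_0|\le CS_0$ and $S_0$ is integrable by (A3). Moreover, $J$ is continuous under local convergence in measure, provided the hazards stay between two fixed positive constants. We approximate $\lambda_0$ in four steps, each changing $J$ arbitrarily little.

1. Replace $\lambda_0$ by $\max(\lambda_0,\delta)$ with $\delta$ small. Dominated convergence applies.
2. Replace this by $e^G$, where $G$ is a real trigonometric polynomial with rational frequencies. This is possible because every bounded continuous function is a bounded pointwise limit of such polynomials.
3. Replace $e^G$ by $e^M\sigma(G-M)$, where $M>\sup G$ is large and $e^M$ is in the support of $\nu$.
4. Replace $G-M$ by $g_m(t)=(M-G(t))(P_m(N_mt)-1)$ with $m$ large. Here $P_m\ge0$ is the Fejér kernel of degree $m$, with constant term 1.

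The last step is valid because $g_m\ge G-M$ and $P_m(N_mt)\to0$ locally in measure.

For large $m$, the frequencies of $g_m$ lie in $\Sigma_m$. Thus $(e^M,g_m)$ is in the support of the prior for the uniform norm, and its divergence from the truth is arbitrarily small. The divergence is continuous at that point for the same norm. Hence (3) holds, and Theorem 1 applies. ∎
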